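# Spatial autocorrelation and root-n estimation in semi-functional partial linear regression: an exact minimax bound under Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the slope in the model $Y=X^T\beta+g(Z)+\varepsilon$, $X=f(Z)+\eta$, observed at $n$ lattice sites. The curves $Z$ and the errors $\eta,\varepsilon$ form three independent, weakly dependent stationary fields. Suppose that the errors are Gaussian, that $f$ and $g$ range over a Hölder ball of order $\alpha$, that the curves have more than $4\alpha$ effective dimensions (possibly infinitely many), and that pairs of curves have a density with respect to the product of their marginal laws. We prove that root-$n$ estimation is possible if and only if an explicit spectral matrix $J$ is nonsingular, and that $J^{-1}$ is then the exact asymptotic minimax covariance. For scalar $X$, the condition is that $\eta$ be spatially autocorrelated. Under a regularity condition on the pair densities, a spatially shifted estimator is root-$n$ normal for all square integrable $f$ and $g$, with no small-ball condition and no knowledge of the law of the curves. Finally, in a separable Gaussian model with non-resonant geometric correlations, where pair densities do not exist, the minimax rate over bounded $f,g$ is $n^{-1/2}\exp\{(c+o(1))\sqrt{\log n}\}$ with an explicit $c$.

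**Mathematics Subject Classification (2020).** 62G05, 62G20, 62C20, 62M30, 62R10

**Keywords.** Asymptotic normality, functional data analysis, minimax efficiency, partial linear regression, random fields

## 1. Introduction

Spatial studies often seek the effect of a few scalar variables after adjustment for a curve recorded at each site. The semi-functional partial linear regression (SFPLR) model of Aneiros-Pérez and Vieu [1] describes this situation by

$$Y=X^T\beta+g(Z)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z$ is a curve and $g$ is unknown. Its appeal is the prospect of estimating $\beta$ at the parametric rate, as Robinson [19] did for Euclidean $Z$, even though $g$ can be estimated only slowly.

Ling et al. [16] and Kedir et al. [13] studied kNN and local linear kNN estimators for this model. Benallou et al. [3] treated spatially dependent curves, following the Euclidean theory of Gao et al. [9]. Baouche et al. [2], our starting point, combine spatial dependence with local linear kNN smoothing in order to reduce bias, and state a root-$n$ normal limit for the slope.

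The conditions in [1, 2] require a bandwidth that decreases like a power of $n$ while balls of that radius keep probability above $1/n$. No Gaussian curve of infinite rank has this property, and for such curves polynomial rates for $g$ are out of reach [17]. Moreover, with independent data in dimension $d$, functionals closely related to $\beta$ require smoothness $\alpha\ge d/4$ for root-$n$ estimation [20]. Double machine learning [6], its recent refinements [10, 12] and its time series versions [7, 23] depend on convergence rates for the nuisance estimators, which are unavailable here. It has thus remained unclear whether the slope can be estimated at rate $\sqrt n$ when the curves are really infinite-dimensional, and with what variance.

We answer this question when the residual $\eta=X-\mathbb E(X\mid Z)$ and the error $\varepsilon$ are independent of each other and of the field of curves. The answer depends on the spatial correlation of $\eta$.

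- Theorem 3.1 gives the exact minimax covariance $J^{-1}$ for Gaussian errors and mixing curves of dimension above $4\alpha$ that have pair densities. When $\varepsilon$ is white with variance $\sigma^2$, the classical information $\operatorname{Var}(\eta_0)/\sigma^2$ is replaced by
$$J=\operatorname{Var}\big(\mathbb E[\eta_0\mid\eta_j,\ j\ne0]\big)/\sigma^2 .$$
If $J$ is singular and the dimension is infinite, no polynomial rate is attainable.
- Theorem 3.2 gives an explicit root-$n$ normal estimator. It requires regular pair densities for the curves, but no regularity of the regression functions.
- Theorem 3.3 treats a separable Gaussian model without pair densities. There the root-$n$ rate over bounded regression functions is lost by a subpolynomial factor, whose exponent we determine.

Several ingredients are classical. Lagged regressors were used as instruments against white measurement error by Reiersøl [18], and by Chen et al. [5] in functional linear regression. Spatial lags are standard instruments in spatial autoregression [14]. The imitation of noise by a rough mean underlies the lower bounds of [22], and second-order bias corrections are familiar from the theory surrounding [20]. Spectral contrasts are also used against unmeasured spatial confounding [8, 11], where an assumption on the spectrum of the confounder provides identification. Here the confounder is observed, and the difficulty is its dimension. To our knowledge, the bound $J$, its attainment, and the rate in Theorem 3.3 are new.

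Section 2 describes the model and the estimator, and Section 3 states the hypotheses and results. Section 4 evaluates the bound and gives examples. Section 5 concludes, and the Appendix contains the proofs.

## 2. The model and the shifted estimator

Let $\mathcal F$ be a separable Banach space. We observe $(Y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^p\times\mathcal F$ on a rectangle $\mathcal I_n\subset\mathbb Z^N$ with $n$ sites, whose sides tend to infinity at the same rate. The model is

$$Y_i=X_i^T\beta+g(Z_i)+\varepsilon_i,\qquad X_i=f(Z_i)+\eta_i. \tag{2.1}$$

Let $\mu$ be the law of $Z_0$. We write $P_n$ for the average over $i\in\mathcal I_n$, and $P_{n,l}$ for the average over those $i$ with $i,i+l\in\mathcal I_n$.

Put $R_\eta(l)=\mathbb E\eta_l\eta_0^T$ and $R_\varepsilon(l)=\mathbb E\varepsilon_l\varepsilon_0$. With $\iota=\sqrt{-1}$, the spectral densities are $S(\omega)=\sum_lR_\eta(l)e^{-\iota l\cdot\omega}$ and $s(\omega)=\sum_lR_\varepsilon(l)e^{-\iota l\cdot\omega}$. The symbol $\int$ denotes the average over $[-\pi,\pi]^N$. Define the real symmetric matrices

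$$B=\Big(\int\frac1s\Big)\Big(\int\frac{S^{-1}}s\Big)^{-1},\qquad 
J=\int\frac Ss-\Big(\int\frac1s\Big)^2\Big(\int\frac{S^{-1}}s\Big)^{-1}. \tag{2.2}$$

Expanding the square gives

$$\delta^TJ\delta=\min_{b\in\mathbb R^p}\int\frac{(S\delta-b)^*S^{-1}(S\delta-b)}s, \tag{2.3}$$

with the minimum at $b=B\delta$. Hence $J$ is singular exactly when some $\delta\neq0$ satisfies $R_\eta(l)\delta=0$ for all $l\ne0$. For $p=1$, this means that $\eta$ is white.

A *filter* is a finite family $w=(w_l)_{l\in\mathcal L}$ of real $p\times p$ matrices with $0\notin\mathcal L$. Take a Borel set $\mathcal S\subset\mathcal F$ and a bounded kernel $k(z,z')=\langle\phi(z),\phi(z')\rangle$. Here $\phi$ is a measurable map into a separable Hilbert space $\mathcal H$ that vanishes outside $\mathcal S$. Let

$$M=(I+n^{-1/2}K)^{-1},\qquad K=\big(k(Z_i,Z_j)\big)_{i,j\in\mathcal I_n}.$$

Replace $X_i$ and $Y_i$ by zero when $Z_i\notin\mathcal S$, and apply $M$ to each of the $p+1$ data columns. This gives kernel ridge residuals $\widetilde X_i,\widetilde Y_i$. The *shifted estimator* is

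$$\widetilde\beta_n=\Big(\sum_{l\in\mathcal L}w_lP_{n,l}\big[\widetilde X_{i+l}\widetilde X_i^T\big]\Big)^{-1}\sum_{l\in\mathcal L}w_lP_{n,l}\big[\widetilde X_{i+l}\widetilde Y_i\big]. \tag{2.4}$$

The estimator (2.11) of [2] multiplies residuals at the same site, so the unfitted parts of $f$ and $g$ create a bias. In (2.4) these parts are evaluated at different sites, where they turn out to be almost uncorrelated.

## 3. Hypotheses and the theoretical results

Fix $r>0$. For $\alpha>0$, let $\|\cdot\|_\alpha$ be the usual Hölder norm on $\mathcal F$. It is the sum of the suprema of the Fréchet derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant of the last one. Let $\Theta_\alpha$ be the set of $(\beta,f,g)$ such that $\beta\in\mathbb R^p$ and such that $g$ and the components of $f$ have norm at most $r$. Define $\Theta_0$ likewise, with measurable functions and the supremum norm.

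**Technical assumptions**

**(A1)** The field $Z$ is strictly stationary. For each finite $\mathcal E\subset\mathbb Z^N$, $\sum_i\varrho(Z_{\mathcal E},Z_{\mathcal E+i})<\infty$, where $\varrho$ denotes maximal correlation.

**(A2)** The fields $\eta$ and $\varepsilon$ are moving averages, with absolutely summable coefficients, of centred i.i.d. innovations of finite variance. The two innovation fields and $Z$ are independent. For all $\omega$, $S(\omega)$ is positive definite and $s(\omega)>0$.

**(A3)** There is a continuous linear map $\Pi:\mathcal F\to\mathbb R^d$ with $\mathbb E|\Pi Z_0|<\infty$ and
$$\mathbb P\big(|\Pi(Z_i-Z_j)|\le h\big)\le Ch^d\qquad(i\ne j,\ h>0).$$

**(A4)** For $l\ne0$, the law of $(Z_l,Z_0)$ has a density $t_l$ with respect to $\mu\otimes\mu$.

**(A5)** The functions $\langle a,\phi(\cdot)\rangle$, $a\in\mathcal H$, are dense in $L^2(\mathcal S,\mu)$. For $l\neq0$, the law of $(Z_l,Z_0)$ restricted to $\mathcal S^2$ has $\mu\otimes\mu$-density $\langle\phi(z),H_l\phi(z')\rangle$ for some bounded operator $H_l$.

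Assumption (A1) is a mixing condition. The independence in (A2) is a structural restriction that is not made in [2]. In particular, it excludes a direct effect of a curve on the variables at other sites. Assumption (A3) says that the curves have at least $d$ effective dimensions, and it is used only for lower bounds. Assumption (A4) is the functional counterpart of the existence of joint densities. Assumption (A5) asks these densities to be regular on $\mathcal S$, but neither $\mu$ nor $H_l$ has to be known. Section 4.2 verifies the assumptions on $Z$ for infinite-dimensional curves.

Let $L:\mathbb R^p\to[0,\infty)$ be bounded, Lipschitz and symmetric, with convex sublevel sets. In minimax statements the laws of $Z,\eta,\varepsilon$ are fixed, and the infimum runs over all estimators.

**Theorem 3.1.** *Assume (A1)–(A4), let $\eta$ and $\varepsilon$ be Gaussian, and let $0<\alpha<d/4$.*

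*(i) If $J$ is nonsingular, then*
$$\lim_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{\Theta_\alpha}\ \mathbb E\,L\big(\sqrt n(\widehat\beta-\beta)\big)=\mathbb E\,L\big(\mathcal N(0,J^{-1})\big). \tag{3.1}$$
*Moreover, some estimator is root-$n$ consistent uniformly over $\Theta_0$.*

*(ii) If $J$ is singular, then for every $\kappa>4\alpha/(4\alpha+d)$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{\Theta_\alpha}\ \mathbb P\big(|\widehat\beta-\beta|\ge n^{-\kappa}\big)\ge\tfrac12 .$$

*The lower bounds use only (A2), (A3) and Gaussianity. The upper bounds use only (A1), (A2) and (A4).*

If (A3) holds for every $d$, the theorem applies to every $\alpha$, and (ii) excludes every polynomial rate.

Suppose that $\varepsilon$ is white with variance $\sigma^2$. Then $\sigma^2J=R_\eta(0)-(\int S^{-1})^{-1}$. By Kolmogorov's interpolation formula, this is the covariance of the kriging predictor of $\eta_0$ from the other sites. The limiting covariance in Theorem 3.1 of [2] equals $\sigma^2R_\eta(0)^{-1}$ in this case, and $R_\eta(0)/\sigma^2$ is strictly larger than $J$. Under our hypotheses, therefore, no estimator has that limit uniformly over $\Theta_\alpha$, whichever smoother it uses.

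For a filter $w$ and measurable weights $v_l:\mathcal F^2\to[0,1]$, put

$$\xi_i=\sum_lw_l\,v_l(Z_{i+l},Z_i)\,\eta_{i+l},\qquad D=\mathbb E\xi_0\eta_0^T,\qquad\Omega=\sum_jR_\varepsilon(j)\,\mathbb E\xi_j\xi_0^T, \tag{3.2}$$

and put $V=D^{-1}\Omega D^{-T}$ when $D$ is invertible.

**Theorem 3.2.** *Assume (A1), (A2) and (A5). Take $v_l=1_{\mathcal S\times\mathcal S}$ and suppose that $D$ is invertible. For all $f$ and $g$ with components in $L^2(\mu)$,*
$$\sqrt n(\widetilde\beta_n-\beta)\xrightarrow{\ \mathcal D\ }\mathcal N(0,V).$$
*The convergence is uniform in $\beta$ and over totally bounded subsets of $L^2(\mu)$, hence over $\Theta_\alpha$ for each $\alpha>0$. If $J$ is nonsingular and $\gamma>0$, there is a filter for which $D$ is invertible and $\|V-J^{-1}\|<\gamma$ whenever $\mu(\mathcal S)$ is close enough to $1$.*

For $p=1$, one lag with $R_\eta(l)\neq0$ and $\mathbb P(Z_0,Z_l\in\mathcal S)>0$ is enough for $D$ to be invertible.

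Our last result concerns a model in which (A4) fails. Here $|l|$ is the $\ell^1$ norm.

**Theorem 3.3.** *Let $Z$ be a centred Gaussian field in a separable Hilbert space with $\operatorname{Cov}(Z_{i+l},Z_i)=q^{|l|}\Gamma$, where $0<q<1$ and $\Gamma$ has infinite rank. Assume (A2) with Gaussian errors, $p=1$ and $R_\eta(l)=q^{\theta|l|}$, where $\theta>0$ is not an integer. Put*
$$x_n(c)=n^{-1/2}\exp\Big\{c\sqrt{\log(1/q)\log n}\Big\}.$$
*Then some estimator has error $O_P(x_n(\theta))$ uniformly over $\Theta_0$. For every $c<\theta$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{\Theta_0}\ \mathbb P\big(|\widehat\beta-\beta|\ge x_n(c)\big)\ge\tfrac12 .$$

This model satisfies (A1)–(A3) and has $J>0$. So (A4) cannot be dropped from the assertion about $\Theta_0$ in Theorem 3.1.

## 4. Computation of the bound and examples

### 4.1. Exact values

Take $p=1$, white errors of variance $\sigma^2$, and $R_\eta(l)=y^{|l|}$ with $0\le y<1$. Then $\int S^{-1}=\{(1+y^2)/(1-y^2)\}^N$, so

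$$\sigma^2J=1-\Big(\frac{1-y^2}{1+y^2}\Big)^N.$$

This is the fraction of the classical information that remains available. Table 1 evaluates the formula.

**Table 1.** Values of $\sigma^2J$.

| | $y=0$ | $y=0.2$ | $y=0.5$ | $y=0.8$ |
|---|---|---|---|---|
| $N=1$ | 0 | 0.077 | 0.400 | 0.780 |
| $N=2$ | 0 | 0.148 | 0.640 | 0.952 |

In this example the optimal filter, found in the proof of Lemma 6.1, involves only the $3^N-1$ adjacent sites.

### 4.2. Application to curves with a nugget effect

Curves are often modelled as a spatial signal plus a functional nugget [24]. Let $\mathcal F$ be a separable Hilbert space. Let the $Z_i^0$ be i.i.d. centred Gaussian with covariance $\Gamma$ of infinite rank, for example Brownian motions. Let $G$ be an independent field satisfying (A1), with $\mathbb E\|G_0\|<\infty$.

**Proposition 4.1.** *(a) The field $Z_i=\Gamma^{1/2}G_i+Z_i^0$ satisfies (A1), (A4), and (A3) for every $d$.*

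*(b) If $G$ is Gaussian, the field $Z_i=\Gamma G_i+Z_i^0$ satisfies these conditions and also (A5), for every $R>0$, with*
$$\mathcal S=\{\|z\|\le R\},\qquad k(z,z')=\Big(1-\frac{\langle z,z'\rangle}{4R^2}\Big)^{-1}\quad\text{on }\mathcal S^2.$$

The kernel in (b) depends neither on $\Gamma$ nor on the law of $G$. For these curves, with Gaussian errors and nonsingular $J$, the estimator (2.4) comes arbitrarily close to the minimax bound for a suitable filter and large $R$.

## 5. Conclusion

Under the hypotheses of Theorem 3.1, the part of the regression functions that cannot be learned acts as an additional white noise. It removes an exactly computable amount of information about the slope. What remains is carried by the spatial correlation of the regressor, and it is recovered by multiplying residuals at different sites.

The results have limits. The upper bounds rely on the independence in (A2). The estimators used for Theorems 3.1 and 3.3 depend on the laws of the fields. The estimator (2.4) does not use the law of the curves, but it needs (A5), and its best filter depends on $S$ and $s$. We have not studied finite-sample behaviour, nor the exact rate over Hölder balls in the separable model.

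## APPENDIX

### Proofs section

We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm, $\|\cdot\|_n$ for its empirical version, and $\|\cdot\|_F$ for the Frobenius norm. Stochastic orders are uniform over the parameter set under consideration. Three elementary bounds are used throughout.

First, (A1) applied to each coordinate of a Hilbert-valued function $u$ gives

$$\mathbb E\big\|(P_{n,l}-\mathbb E)\,u(Z_{i+l},Z_i)\big\|^2\le C_l\,n^{-1}\,\mathbb E\|u(Z_l,Z_0)\|^2. \tag{6.1}$$

Second, the spectral densities are bounded. Let $\eta'$ be a component of $\eta$, and let $e$ be $\eta'$ or $\varepsilon$. For $Z$-measurable vectors $a$ and matrices $A$,

$$\mathbb E[(a^Te)^2\mid Z]\le C|a|^2,\qquad\mathbb E[(\eta'^TA\varepsilon)^2\mid Z]\le C\|A\|_F^2. \tag{6.2}$$

Third, for covariance matrices $U,U'\succeq cI$ of any size,

$$\operatorname{TV}\big(\mathcal N(0,U),\mathcal N(0,U')\big)\le c^{-1}\|U-U'\|_F. \tag{6.3}$$

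This follows from Pinsker's inequality, since the symmetrized Kullback–Leibler divergence equals $\frac12\operatorname{tr}\{U^{-1}(U'-U)U'^{-1}(U'-U)\}$.

**Lemma 6.1.** *Under (A1) and (A2), with the notation (3.2),*
$$\sum_lw_lP_{n,l}[v_l\eta_{i+l}\eta_i^T]\xrightarrow{P}D,\qquad\sqrt n\sum_lw_lP_{n,l}[v_l\eta_{i+l}\varepsilon_i]\xrightarrow{\mathcal D}\mathcal N(0,\Omega).$$
*If $J$ is nonsingular, then $D$ is invertible and $V$ is as close to $J^{-1}$ as desired, for a suitable filter and all weights with $\min_l\mathbb Ev_l(Z_l,Z_0)$ close enough to $1$.*

*Proof.* The field formed by $Z$ and the innovations is mixing, hence ergodic. The first limit follows from the mean ergodic theorem.

By (6.2), the second statistic equals $n^{-1/2}\sum_{i\in\mathcal I_n}\xi_i\varepsilon_i+o_P(1)$. Fix $a\in\mathbb R^p$ and put $x_i=a^T\xi_i$. Stationarity and square integrability give $\max_i|x_i|=o_P(\sqrt n)$. Given $(Z,\eta)$, the sum $n^{-1/2}\sum x_i\varepsilon_i$ is therefore a linear form in i.i.d. innovations whose largest coefficient is $o_P(1)$. Its conditional variance is
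$$\sum_jR_\varepsilon(j)\,n^{-1}\sum_{i:\ i,i+j\in\mathcal I_n}x_{i+j}x_i .$$
This tends to $a^T\Omega a$ in $L^1$, by the ergodic theorem and the summability of $R_\varepsilon$. Lindeberg's theorem gives the second limit.

Write $w(\omega)=\sum_lw_le^{\iota l\cdot\omega}$. For unit weights, $D=\int wS$ and $\Omega=\int wSw^*s$. Consider
$$W=(S-B)S^{-1}/s.$$
It has real Fourier coefficients, and (2.2) gives $\int W=0$ and $\int WS=\int WSW^*s=J$. Its Fourier partial sums are thus filters. They converge to $W$ in $L^2$, so along them $D\to J$ and $\Omega\to J$. Finally, fix $w$. As $\mathbb Ev_l\to1$, the vector $\xi_0$ converges in $L^2$ to its unweighted version, and $D$ and $\Omega$ converge accordingly. ∎

### Proof of Theorem 3.1

The lower bounds rest on Lemma 6.2, and the upper bounds on Lemma 6.3.

For a positive semidefinite matrix $A$ of order $p+1$, let $Q_n(\beta,A)$ be the law of the data when
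$$(X_i,Y_i)=(\eta_i,\ \beta^T\eta_i+\varepsilon_i)+\zeta_i,$$
where the $\zeta_i$ are i.i.d. $\mathcal N(0,A)$ and independent of $(Z,\eta,\varepsilon)$.

**Lemma 6.2.** *Assume (A2), (A3) and Gaussian errors. Let $\kappa>4\alpha/(4\alpha+d)$, $|\beta_n|\le1$ and $\|A_n\|\le Cn^{-\kappa}\log n$. For large $n$ there is a prior on $\Theta_\alpha$, with $\beta=\beta_n$, under which the law of the data is within $o(1)$ of $Q_n(\beta_n,A_n)$ in total variation.*

*Proof.* The condition on $\kappa$ allows us to choose $\gamma>0$ with $(2-2\kappa)/d<\gamma<\kappa/(2\alpha)$. Put $h=n^{-\gamma}$. Take $u\in C_c^\infty((-1,1)^d)$ with $\sum_{m\in\mathbb Z^d}u(x-m)^2\equiv1$. With i.i.d. vectors $b_m\sim\mathcal N(0,I_{p+1})$, define $f$ and $g$ by
$$\binom{f(z)}{\beta_n^Tf(z)+g(z)}=A_n^{1/2}\sum_{|m|_\infty\le n^2/h+1}b_m\,u(\Pi z/h-m).$$

The event $\max_m|b_m|\le\log n$ has probability tending to one. At most $2^d$ terms are nonzero at any point. On this event the Hölder norms of $f$ and $g$ are therefore at most $Cn^{-\kappa/2}h^{-\alpha}(\log n)^{3/2}$, which tends to zero. Conditioning on the event gives a prior on $\Theta_\alpha$ and changes the law of the data by $o(1)$. We may thus work with the unconditioned prior.

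Given $Z$, the data are centred Gaussian. The contribution of $f$ and $g$ to their covariance is $\Lambda\otimes A_n$, where
$$\Lambda_{ij}=\sum_mu(\Pi Z_i/h-m)\,u(\Pi Z_j/h-m).$$
Under $Q_n$ the corresponding term is $I\otimes A_n$. The remaining part of the covariance is common to both laws, and is bounded below by (A2).

With probability $1-O(1/n)$, all $|\Pi Z_i|\le n^2$, and then all $\Lambda_{ii}=1$. Also $|\Lambda_{ij}|\le1$, and $\Lambda_{ij}=0$ unless $|\Pi(Z_i-Z_j)|_\infty\le2h$. By (A3), $\|\Lambda-I\|_F=O_P(nh^{d/2})$. By (6.3), the conditional total variation distance is $O_P(n^{1-\kappa-\gamma d/2}\log n)=o_P(1)$. Integrating over $Z$ proves the lemma. ∎

**Lower bound in (i).** For $\delta\in\mathbb R^p$, let $Q_{n,\delta}=Q_n(\delta/\sqrt n,A_n(\delta))$, where
$$A_n(\delta)=\frac1{\sqrt n}\left\{(\log n)I_{p+1}-\begin{pmatrix}0&B\delta\\\delta^TB&0\end{pmatrix}\right\}.$$
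This matrix is positive definite for large $n$. Since $d>4\alpha$, Lemma 6.2 applies with $\kappa=1/2$. As $L$ is bounded, the maximal risk over $\Theta_\alpha$ is at least the maximal risk under $Q_{n,\delta}$ over any fixed finite set of $\delta$, up to $o(1)$.

We show that $(Q_{n,\delta})$ is locally asymptotically normal with information $J$. For a continuous matrix function $u$, let $T(u)=(\int ue^{\iota(i-j)\cdot\omega})_{i,j\in\mathcal I_n}$. Then $\|T(u)\|\le\sup\|u\|$, and
$$\|T(u)T(u')-T(uu')\|_F=o(\sqrt n). \tag{6.4}$$
Indeed, for trigonometric polynomials the difference has bounded norm and only $o(n)$ nonzero rows. The general case follows by uniform approximation. In particular, $\|T(S)^{-1}-T(S^{-1})\|_F=o(\sqrt n)$, and likewise for $s$.

Under $Q_{n,0}$, the covariance of $(X,Y)$ is $U=\operatorname{diag}(T(S),T(s))+n^{-1/2}(\log n)I$. Under $Q_{n,\delta}$ it is $U+E_\delta+E'_\delta$, where
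$$E_\delta=\frac1{\sqrt n}\begin{pmatrix}0&T((S-B)\delta)\\T((S-B)\delta)^T&0\end{pmatrix},\qquad E'_\delta=\frac1n\begin{pmatrix}0&0\\0&T(\delta^TS\delta)\end{pmatrix}.$$
We have $\|E'_\delta\|_F\to0$. The matrix $H_\delta=U^{-1/2}E_\delta U^{-1/2}$ is linear in $\delta$ and has operator norm $O(n^{-1/2})$. By (6.4) and (2.3),
$$\tfrac12\operatorname{tr}H_\delta^2\longrightarrow\int\frac{\delta^T(S-B)S^{-1}(S-B)\delta}s=\delta^TJ\delta.$$

Let $x=U^{-1/2}(X,Y)$, which is standard normal under $Q_{n,0}$. A second-order expansion of the Gaussian likelihood gives
$$\log\frac{dQ_{n,\delta}}{dQ_{n,0}}=\tfrac12\big(x^TH_\delta x-\operatorname{tr}H_\delta\big)-\tfrac14\operatorname{tr}H_\delta^2+o_P(1).$$
The first term is linear in $\delta$. It converges in law to $\mathcal N(0,\delta^TJ\delta)$, because the eigenvalues of $H_\delta$ tend to zero uniformly. This is local asymptotic normality.

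For such a family, the Hájek–Le Cam theorem [21, Theorem 3.11.5] states that every sequence of estimators satisfies
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{\delta\in F}\ \mathbb E_{Q_{n,\delta}}L(\sqrt n\widehat\beta-\delta)\ge\mathbb EL(\mathcal N(0,J^{-1})).$$
The lower bound in (3.1) follows.

**Proof of (ii).** Choose a unit vector $\delta$ with $R_\eta(l)\delta=0$ for all $l\ne0$. Put $b=R_\eta(0)\delta$ and $t=2n^{-\kappa}$. Changing $\beta$ from $0$ to $t\delta$ alters the covariance of the field $(\eta,\beta^T\eta+\varepsilon)$ only at lag zero, where it adds
$$E=\begin{pmatrix}0&tb\\tb^T&t^2\delta^Tb\end{pmatrix}.$$
For a large constant $C$, we therefore have $Q_n(t\delta,CtI)=Q_n(0,CtI+E)$. Lemma 6.2 gives two priors whose slopes are at distance $t$ and whose data laws are at total variation distance $o(1)$. Under one of them, any estimator errs by at least $t/2$ with probability at least $1/2-o(1)$.

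**Upper bounds in (i).** Fix a filter $w$ and a level $\tau>0$, and put $v_l=\min(1,\tau/t_l)$. The function $v_lt_l=\min(t_l,\tau)$ is bounded. It therefore has a singular value decomposition
$$v_lt_l=\sum_k\sigma_k\,\psi_k\otimes\chi_k\quad\text{in }L^2(\mu\otimes\mu),$$
where we suppress the dependence on $l$. The $\sigma_k$ are nonincreasing and square summable, so
$$\sigma_n\le n^{-1}\sum_{k\le n}\sigma_k=o(n^{-1/2}). \tag{6.5}$$

For real arrays $a,b$ indexed by $\mathcal I_n$, define the bilinear form
$$\mathcal Q_l(a,b)=P_{n,l}\big[v_l(Z_{i+l},Z_i)\,a_{i+l}b_i\big]-\sum_{k\le n}\sigma_k\,P_n[\psi_k(Z_i)a_i]\,P_n[\chi_k(Z_i)b_i].$$
It extends to vector arrays componentwise. A function $a$ on $\mathcal F$ is identified with the array $a(Z_i)$.

**Lemma 6.3.** *Let $a,b$ be functions bounded by $1+2r$. Let each of $e,e'$ be $\varepsilon$ or a component of $\eta$. Uniformly in $a$ and $b$,*
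$$\begin{aligned}
\sqrt n\,\mathbb E|\mathcal Q_l(a,b)|&\le C(\|a\|_2+\|b\|_2)+o(1),\\
\sqrt n\,\mathbb E\big(|\mathcal Q_l(a,e)|+|\mathcal Q_l(e,a)|\big)&\le C\|a\|_2+o(1),\\
\sqrt n\,\mathbb E\big|\mathcal Q_l(e,e')-P_{n,l}[v_le_{i+l}e'_i]\big|&=o(1).
\end{aligned}$$

*Proof.* Write $P_n[\psi_ka]=\bar a_k+a_k'$ and $P_n[\chi_kb]=\bar b_k+b_k'$, where the bars denote expectations.

The first term of $\mathcal Q_l(a,b)$ has mean $\sum_k\sigma_k\bar a_k\bar b_k$. By (6.1), its standard deviation is at most $Cn^{-1/2}\|b\|_2$. The products $\bar a_k\bar b_k$ in the second term cancel this mean, up to a tail bounded by $\sigma_n\|a\|_2\|b\|_2=o(n^{-1/2})$.

Next,
$$\sum_{k\le n}\sigma_k\bar a_kb_k'=(P_n-\mathbb E)\Big[b\sum_{k\le n}\sigma_k\bar a_k\chi_k\Big].$$
By (6.1) and orthonormality, this has standard deviation at most $Cn^{-1/2}\sigma_1\|a\|_2$. The sum with $a_k'\bar b_k$ is symmetric. Finally, $\mathbb E|a_k'b_k'|\le C/n$, so $\sum_{k\le n}\sigma_k\mathbb E|a_k'b_k'|=o(n^{-1/2})$ by (6.5). This proves the first line.

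When an argument is an error field, its barred coefficients vanish and (6.2) replaces (6.1). In the second line, the first term of $\mathcal Q_l$ is also centred. The same estimates then give the other two lines. ∎

Fix a finite partition of $\mathcal F$ into cells of positive measure. Let $\check X,\check Y$ be the data centred by their empirical cell means, and set
$$\widehat\beta=\Big(\sum_lw_l\mathcal Q_l(\check X,\check X^T)\Big)^{-1}\sum_lw_l\mathcal Q_l(\check X,\check Y).$$
Let $f^\circ,g^\circ$ be $f,g$ centred by their population cell means. Let $\gamma$ bound the $L^2(\mu)$ norms of their components over the parameter set.

By (6.1) and (6.2), the arrays $\check X$ and $\check Y-\check X^T\beta$ differ from $\eta+f^\circ$ and $\varepsilon+g^\circ$ by combinations of cell indicators with coefficients $O_P(n^{-1/2})$. By bilinearity and Lemma 6.3, these combinations contribute $O_P(1/n)$. Lemmas 6.1 and 6.3 now give, when $D$ is invertible,
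$$\sqrt n(\widehat\beta-\beta)=D^{-1}\sqrt n\sum_lw_lP_{n,l}[v_l\eta_{i+l}\varepsilon_i]+\rho_n+o_P(1),\qquad\mathbb E|\rho_n|\le C\gamma+o(1).$$
The constant $C$ does not depend on the partition.

Since $\mathbb Ev_l\to1$ as $\tau\to\infty$, Lemma 6.1 lets us choose $w$ and $\tau$ so that $D$ is invertible and $V$ is arbitrarily close to $J^{-1}$. The trivial partition then gives root-$n$ consistency uniformly over $\Theta_0$.

Over $\Theta_\alpha$, the limiting maximal risk is at most $\mathbb EL(\mathcal N(0,V))+C\gamma$. The Hölder ball is bounded and uniformly equicontinuous, and $\mu$ is tight. A suitable partition therefore makes $\gamma$ arbitrarily small. This proves the upper bound in (3.1). ∎

### Proof of Theorem 3.2

Multiply $f,g,\eta_i,\varepsilon_i$ by the indicator of $Z_i\in\mathcal S$, and keep the same names. The bounds (6.2) remain valid, and
$$\widetilde X=Mf+M\eta,\qquad\widetilde Y-\widetilde X^T\beta=Mg+M\varepsilon. \tag{6.6}$$

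We treat one component of $f$ and $\eta$ at a time. Put $\lambda=n^{-1/2}$, identify $a\in\mathcal H$ with the function $\langle a,\phi(\cdot)\rangle$, and define
$$\gamma_f^2=\min_{a\in\mathcal H}\big\{\|f-a\|_2^2+\lambda\|a\|_{\mathcal H}^2\big\}.$$
By the density assumption in (A5), $\gamma_f\to0$. Since $\gamma_f$ is 1-Lipschitz in $f\in L^2(\mu)$, this holds uniformly over totally bounded sets.

**Lemma 6.4.** *For $l\ne0$, $\ P_{n,l}[(Mf)_{i+l}(Mg)_i]=O_P(\lambda\gamma_f\gamma_g)$. Moreover, $\|Mf\|_n=O_P(\gamma_f)$.*

*Proof.* Let $a_f$ be the minimizer above. Put $\bar f=f-a_f$ and $m_f=\mathbb E[\bar f\phi](Z_0)$. The normal equation is $m_f=\lambda a_f$, so
$$\|\bar f\|_2\le\gamma_f,\qquad\|m_f\|\le\sqrt\lambda\,\gamma_f .$$

Let $\Sigma=\mathbb E[\phi\otimes\phi]$ and $\widehat\Sigma=P_n[\phi\otimes\phi]$. The vector $Mf$ is the residual of the empirical ridge regression with penalty $\lambda$. Hence $Mf=\bar f-\Delta_f$ at the observed curves, where
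$$(\widehat\Sigma+\lambda)\Delta_f=(P_n-\mathbb E)[\bar f\phi].$$
By (6.1), the right side is $O_P(\lambda\gamma_f)$ and $\|\widehat\Sigma-\Sigma\|=O_P(\lambda)$. It follows that
$$\|\Delta_f\|_{\mathcal H}=O_P(\gamma_f),\qquad\|\Delta_f\|_n^2=\langle\Delta_f,\widehat\Sigma\Delta_f\rangle=O_P(\lambda\gamma_f^2),\qquad\|\Sigma\Delta_f\|=O_P(\lambda\gamma_f). \tag{6.7}$$
This proves the second assertion. For the first, expand the product into four terms.

By (A5), $P_{n,l}[\bar f(Z_{i+l})\bar g(Z_i)]$ has mean $\langle m_f,H_lm_g\rangle=O(\lambda\gamma_f\gamma_g)$. The pair density is bounded on $\mathcal S^2$, so (6.1) bounds the standard deviation by $C\lambda\|\bar f\|_2\|\bar g\|_2$.

The term containing $\Delta_f\Delta_g$ is at most $C\|\Delta_f\|_n\|\Delta_g\|_n=O_P(\lambda\gamma_f\gamma_g)$.

By (A5) and (6.1), $P_{n,l}[\phi(Z_{i+l})\bar g(Z_i)]=\Sigma H_lm_g+O_P(\lambda\gamma_g)$. With (6.7), this gives
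$$P_{n,l}[\Delta_f(Z_{i+l})\bar g(Z_i)]=\langle\Sigma\Delta_f,H_lm_g\rangle+O_P(\lambda\gamma_f\gamma_g)=O_P(\lambda\gamma_f\gamma_g).$$
The fourth term is symmetric. ∎

We have $0\preceq M\preceq I$ and
$$\|I-M\|_F^2\le\operatorname{tr}(I-M)\le n^{-1/2}\operatorname{tr}K\le C\sqrt n.$$
Let $E_l$ be the matrix with $a^TE_lb=\sum_ia_{i+l}b_i$. It has norm at most one, so $\|ME_lM-E_l\|_F\le Cn^{1/4}$.

Insert (6.6) into the lagged product. Lemma 6.4 bounds the term in $(f,g)$. The first bound of (6.2) handles the terms in $(f,\varepsilon)$ and $(\eta,g)$, and the second handles $\eta^T(ME_lM-E_l)\varepsilon$. Thus
$$\sqrt nP_{n,l}\big[\widetilde X_{i+l}(\widetilde Y_i-\widetilde X_i^T\beta)\big]=\sqrt nP_{n,l}[\eta_{i+l}\varepsilon_i]+O_P\big(\gamma_f\gamma_g+\gamma_f+\gamma_g+n^{-1/4}\big).$$
Similarly,
$$\|\widetilde X-\eta\|_n\le\|Mf\|_n+\|(I-M)\eta\|_n=O_P(\gamma_f+n^{-1/4}).$$
So the matrix inverted in (2.4) equals $\sum_lw_lP_{n,l}[\eta_{i+l}\eta_i^T]+o_P(1)$.

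Lemma 6.1 with $v_l=1_{\mathcal S\times\mathcal S}$ gives the normal limit. The leading terms do not involve $(\beta,f,g)$, so the limit is uniform. The last assertion follows from Lemma 6.1 and $\mathbb Ev_l\ge2\mu(\mathcal S)-1$. ∎

### Proof of Theorem 3.3

Put $y=q^\theta$ and $m_n=\sqrt{\log n/\log(1/q)}$.

**Upper bound.** Let $m=\lceil m_n\rceil$ and
$$P(x)=\prod_{k=0}^m(x-q^k)=\sum_{j=0}^{m+1}\pi_jx^j.$$
Then $\sum_j|\pi_j|\le\prod_{k\ge0}(1+q^k)<\infty$. We have $P(q^k)=0$ for $0\le k\le m$, and $|P(q^k)|\le q^{m(m+1)/2}\le n^{-1/2}$ for $k>m$. Since $\theta$ is not an integer,
$$|P(y)|=y^{m+1}\prod_{k=0}^m|1-q^{k-\theta}|\asymp y^m.$$
With $l_j=(j,0,\dots,0)$, define
$$\widehat\beta=\frac{\sum_j\pi_jP_{n,l_j}[X_{i+l_j}Y_i]}{\sum_j\pi_jP_{n,l_j}[X_{i+l_j}X_i]}.$$

Let $f_k,g_k$ be the projections of $f,g$ on the $k$th Wiener chaos of $\mu$. Mehler's formula [4] gives
$$\mathbb Ef(Z_{l_j})g(Z_0)=\sum_{k\ge0}q^{kj}\langle f_k,g_k\rangle,\qquad\sum_k|\langle f_k,g_k\rangle|\le r^2 .$$
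Hence $|\sum_j\pi_j\mathbb Ef(Z_{l_j})g(Z_0)|\le r^2n^{-1/2}$, and the same holds with $g$ replaced by $f$.

The averages $P_{n,l_j}[X_{i+l_j}(Y_i-\beta X_i)]$ and $P_{n,l_j}[X_{i+l_j}X_i]$ have variance at most $C/n$, uniformly in $j\le m+1$. To see this, recall that the maximal correlation of two jointly Gaussian families equals their maximal linear correlation [15]. For $(Z_0,Z_l)$ and $(Z_i,Z_{i+l})$ it is thus at most $C(q^{|i|}+q^{|i-l|}+q^{|i+l|})$, so the constant in (6.1) does not depend on $l$. The terms $\eta_{i+l}\eta_i$ are handled by the Gaussian fourth moment formula, and the remaining terms by (6.2).

Therefore
$$\widehat\beta-\beta=\frac{O_P(n^{-1/2})}{P(y)+O_P(n^{-1/2})}=O_P(n^{-1/2}y^{-m})=O_P(x_n(\theta)).$$

**Lower bound.** We may assume $c>0$. Choose $b\in(c/\theta,1)$, and put $m=\lfloor bm_n\rfloor$ and $t=x_n(c)$. Define the Lagrange coefficients and interpolation errors
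$$a_k=\prod_{\substack{1\le j\le m\\ j\ne k}}\frac{y-q^j}{q^k-q^j},\qquad e_j=y^j-\sum_{k=1}^ma_kq^{kj}\quad(j\ge0).$$
Since $|q^k-q^j|=q^{\min(j,k)}(1-q^{|j-k|})$, we have $|a_k|\le Cq^{-m^2/2}$. Hence
$$t\sum_k|a_k|\le n^{-(1-b^2)/2+o(1)}. \tag{6.8}$$

Interpolation gives $e_j=0$ for $j<m$, and $e_m=\prod_{k=1}^m(y-q^k)=O(y^m)$. The generating function of $(e_j)$ is rational with a numerator of degree at most $m$. It must therefore be
$$\sum_je_jx^j=\frac{e_mx^m}{(1-yx)\prod_{k=1}^m(1-q^kx)}.$$
On a circle of fixed radius $x_0\in(1,1/\max(q,y))$, the denominator is bounded away from zero uniformly in $m$. Cauchy's estimate gives $|e_j|\le Cy^mx_0^{m-j}$ for $j\ge m$. Consequently,
$$nt^2\sum_{l\in\mathbb Z^N}e_{|l|}^2\le Cnt^2m^{N-1}y^{2m}\longrightarrow0, \tag{6.9}$$
because $c<b\theta$.

Let $z^{(1)},z^{(2)},\dots$ be the standardized principal component scores of $z$, and let $h_k$ be the normalized Hermite polynomials. With i.i.d. standard normal coefficients $\zeta_{kj}$, put
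$$F_k(z)=\nu^{-1/2}\sum_{j\le\nu}\zeta_{kj}\,h_k(z^{(j)}),\qquad1\le k\le m.$$
Given $Z$, these are independent centred Gaussian functions. The score fields are i.i.d., so for fixed $n$ the conditional covariance of $F_k(Z_i)$ and $F_k(Z_{i+l})$ tends almost surely to $q^{k|l|}$ as $\nu\to\infty$.

Define two priors by
$$\beta=\pm t,\qquad f=\sum_k\sqrt{t|a_k|}\,F_k,\qquad\beta f+g=\mp\sum_k\operatorname{sign}(a_k)\sqrt{t|a_k|}\,F_k .$$
In the limit $\nu\to\infty$, the conditional autocovariances of $X$ are the same under both priors, and so are those of $Y$. The cross-covariance at lag $l$ is $\pm te_{|l|}$. By (6.3) and (6.9), the two data laws are at total variation distance $o(1)$, provided $\nu=\nu_n$ is large enough.

For such $\nu_n$, (6.8) shows that the conditional variances of all $f(Z_i)$ and $g(Z_i)$ are polynomially small, with probability tending to one. Truncating $f$ and $g$ at $\pm r$ therefore changes the data with probability $o(1)$, and yields priors on $\Theta_0$. Their slopes are at distance $2t$, which proves the lower bound. ∎

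### Proof of Proposition 4.1

(a) Given $G$, the curves are independent. For disjoint sets of sites, the covariance of two functions of $Z$ thus equals the covariance of their conditional means, which are functions of $G$ on the same sets. So $Z$ inherits (A1).

Let $\Pi$ give the first $d$ scores in the eigenbasis of $\Gamma$. Then $\Pi(Z_i^0-Z_j^0)$ has a bounded density and is independent of $G$, which gives (A3).

By the Cameron–Martin theorem [4], the conditional law of $Z_i$ is equivalent to the law $\mu_0$ of $Z_i^0$. Hence $\mu$ is equivalent to $\mu_0$, and the pair laws are equivalent to $\mu_0\otimes\mu_0$. This gives (A4).

(b) Part (a) applies to the field $\Gamma^{1/2}G$. Given $G_i=x$, the $\mu_0$-density of $Z_i$ is $\exp(\langle x,z\rangle-\frac12\langle x,\Gamma x\rangle)$. Up to normalization, the second factor turns the Gaussian law of $G_0$ into another Gaussian law on $\mathcal F$. So $d\mu/d\mu_0$ is a multiple of a Gaussian Laplace transform. The same holds for pairs. It follows that $t_l=e^{Q_l}$, where $Q_l$ is a polynomial of degree at most two on $\mathcal F^2$ with a trace-class quadratic part.

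Consider the functions on $\mathcal S^2$ that are sums of terms
$$c\prod_{j\le m}\langle a_j,z\rangle\prod_{j\le m'}\langle b_j,z'\rangle,\qquad\|a_j\|=\|b_j\|=1,$$
with $\sum|c|(2R)^{m+m'}<\infty$. This weighted sum is submultiplicative, so the class is closed under exponentiation. It contains $Q_l$ by the spectral theorem, and hence it contains $t_l$.

On $\mathcal S$, let $\phi(z)=\bigoplus_{m\ge0}(z/2R)^{\otimes m}$. This gives the stated kernel, which is bounded by $4/3$. Each term above equals $\langle\phi(z),H\phi(z')\rangle$ for a rank-one operator $H$ of norm $|c|(2R)^{m+m'}$. Summing these operators gives a bounded $H_l$.

Finally, the functions $\langle a,\phi(\cdot)\rangle$ include all polynomials in finitely many coordinates. These are dense in $L^2(\mathcal S,\mu)$, by martingale convergence and the Weierstrass theorem. ∎
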